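# Random Libraries Find Positive Exemplars with a Near-optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

We consider Bayesian search for a positively labeled sequence among the $K^L$ sequences of length $L$ over $K$ letters. As in the Naive Bayes model for peptides, the log-odds of a positive label is a sum of independent, uncertain position effects. We prove that, when the uncertainty in each effect is bounded, careful design and sequential learning together save at most a constant factor in the number of tests. Independent draws from one product distribution reach any success probability $p\le 1-\delta$ with at most $C$ times as many tests as the Bayes-optimal adaptive policy. The distribution is computed in polynomial time. The constant depends only on $\delta$ and on the uncertainty bound, and $p$ may be exponentially small. We extend the guarantee to Dirichlet posteriors with an additive error, and show that the dependence on the bound cannot be removed.

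## 1. Introduction

Many experimental searches end at the first success, and their cost is the number of tests spent until then. For example, a biochemist who needs a short peptide substrate for an enzyme must pick a small number of sequences from an exponentially large space (Tallorin et al. 2018). Wang, Yang and Frazier (manuscript) posed this as a Bayesian search problem, with the aim of finding a target in the fewest evaluations. They proved that a greedy batch attains $1-1/e$ of the optimal probability of improvement. This leaves two gaps. Each greedy step is a nonlinear integer program over the whole space, so the guarantee does not come with a polynomial-time algorithm. Also, a fixed fraction of the optimal probability does not bound the number of tests needed to reach a prescribed probability.

Several papers treat related problems on large spaces. Li and Deshpande (2011) approximate the expected utility of a single solution, with additive error. Drygala et al. (2024) give a constant-factor approximation for the expected best value in a batch of matroid solutions with independent 0–1 weights, which does not control the probability of crossing a threshold. Random libraries have been optimized for surrogate objectives (Yang et al. 2019) and for pooled assays (Jakobsen and Weinstein 2026).

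The closest results are in lossy compression, where a batch corresponds to a codebook. Kostina and Verdú (2012) showed that random codebooks are optimal in size up to a factor polynomial in the length, and Tan (2026) reduced the factor to a constant. These theorems are asymptotic and concern a hard threshold and a fixed i.i.d. source. The codebook is exponentially large, the success probability is bounded away from zero, and the constants depend on the source. In Bayesian search every position has its own posterior, the budget is unrelated to the length, and success may be very unlikely.

In this paper we prove a constant-factor guarantee for logistic labels that is uniform over all these features, and we attain it in polynomial time. Several ideas are borrowed. Our objective modifies the exponent functions of rate-distortion theory (Arimoto 1976), and its optimality conditions are used as for log-optimal portfolios (Bell and Cover 1980). The lower bound for random draws uses tilting, as in Yang and Zhang (1999). Joint control of two sums in the converse appears in Tan (2026), following Scarlett et al. (2015). The main new tool is Proposition 2, a two-dimensional analogue of the "missing factor" in Hoeffding's inequality (Talagrand 1995) that needs no nondegeneracy assumption.

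## 2. Problem Formulation

We recall the peptide problem and then define the quantities to be compared.

### 2.1. Motivating application.

Amino acids are grouped into $K$ classes, and a peptide is represented by its sequence of classes. As in the integer program of Wang et al., we fix a length $L$ smaller than that of the best known substrate. Every positive sequence of this length is then an improvement. Many peptides share one class sequence, so a batch may contain a class sequence more than once.

A *library* is a product distribution $q(x)=\prod_j q_j(x_j)$. It describes a synthesis that adds a mixture of residues at each position.

### 2.2. General problem statement.

Let $E=\{1,\dots,K\}^L$. For a multiset $S$ of elements of $E$, let $\mathrm P^*(S)$ be the probability that at least one of its tests is positive. Define

$$\mathrm{OPT}(m)=\max_{|S|\le m}\mathrm P^*(S),\qquad m^*(p)=\min\{m:\mathrm{OPT}(m)\ge p\}.$$

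A sequential policy sees only negative labels before its first success. Given its internal randomness, it therefore follows a fixed list until then. Hence $\mathrm{OPT}(m)$ and $m^*(p)$ are also the optimal values over all adaptive policies on $E$.

Let $\mathrm{Lib}(q,m)$ be the probability that $m$ independent draws from $q$ yield a positive test. We call this event a *hit*, and its complement a *miss*.

## 3. Statistical model

Let $W_1,\dots,W_L$ be independent random vectors in $\mathbb R^K$, and let $w_0\in\mathbb R$. The laws of the $W_j$ may differ, and the coordinates of one $W_j$ may be dependent. Given $W$, tests are independent, and a test of $x$ is positive with probability $\sigma(h(x))$, where

$$h(x)=w_0+\sum_{j=1}^L W_j(x_j),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

In the Naive Bayes model, $w_0$ is the prior log-odds and $W_j(k)=\log(\theta_{1,j}(k)/\theta_{0,j}(k))$. Here $\theta_{y,j}$ is the unknown distribution of the letter at position $j$ given label $y$.

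We assume that, for some $B\ge1$,

$$|W_j(k)|\le B\quad\text{for all } j,k. \tag{1}$$

Only the uncertainty needs to be bounded. Suppose that $|W_j(k)-w_{jk}|\le B$ for arbitrary known numbers $w_{jk}$. A letter with $w_{jk}<\max_l w_{jl}-2B$ is always worse than another letter and can be deleted from position $j$. Moving $\max_l w_{jl}$ into $w_0$ then gives (1) with $3B$ in place of $B$. Section 5.1 treats Dirichlet posteriors, which are unbounded.

## 4. Optimization Algorithm

We choose the library by solving a convex-concave problem. Fix the number of draws $m$, and put $R=\log m$, $d=\sqrt R$ and $s_0=1/(8L)$. For $(s,\rho)$ in the triangle $\Delta=\{s_0\le s\le\rho\le1\}$, let

$$\lambda=\frac s\rho,\qquad r=r(\lambda)=R-\log\big(1+(1-\lambda)d\big),\qquad Z_j=\sum_kq_j(k)e^{\lambda W_j(k)},$$

$$\Phi(s,\rho,q)=\rho\, r+s w_0+\sum_j\log\mathbb E Z_j^{\rho}. \tag{2}$$

We minimize $\Phi$ over $(s,\rho)$ and maximize it over $q=(q_1,\dots,q_L)$. An approximate solution is enough. Call $(s,\rho,q)$ *balanced* if $s<\rho<1$ and, for all $(s',\rho')\in\Delta$ and all libraries $q'$,

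$$\nabla_{s,\rho}\Phi\cdot(s'-s,\rho'-\rho)\ge-s_0,\qquad \nabla_q\Phi\cdot(q'-q)\le s_0. \tag{3}$$

Section 4.4 shows that a balanced triple exists and can be found in polynomial time. Given one, define

$$Y=r+\lambda w_0+\sum_j\log Z_j,\qquad d\tilde{\mathbb P}=e^{\rho Y-\Phi}\,d\mathbb P,\qquad \mu=\tilde{\mathbb E}Y,\qquad \tau^2=1+\widetilde{\operatorname{Var}}\,Y.$$

Under the probability measure $\tilde{\mathbb P}$, the $W_j$ remain independent, and the law of the draws and labels given $W$ is unchanged.

### 4.1. Lower bound for the library

THEOREM 1. *For every $B\ge1$ and $\delta\in(0,1)$ there is a constant $C=C(B,\delta)$ with the following property. For every model satisfying* (1), *every $m\ge C$ and every balanced triple,*

$$\mathrm{Lib}(q,m)\ge\min\{\mathrm{OPT}(m/C),\,1-\delta\}, \tag{4}$$

$$\mathrm{Lib}(q,m)\ge\min\{\mathrm{OPT}(m)-C/\tau,\,1-\delta\}. \tag{5}$$

The proof splits on whether $Y$ exceeds a constant level. Above the level, the library rarely misses. Below it, the library hits more often than any batch that is smaller by a large constant factor. To state these claims, put

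$$I_x=\sum_j\big(\lambda W_j(x_j)-\log Z_j\big),\qquad q^W(x)=q(x)e^{I_x},\qquad D_W=\sum_xq^W(x)I_x,\qquad D=\tilde{\mathbb E}D_W.$$

Thus $\lambda h(x)=Y+I_x-r$, and $q^W$ is a product distribution with relative entropy $D_W$ from $q$. Also put

$$a=\frac1{1-\rho},\quad b=\frac1{1-\lambda},\quad g=D-r+\lambda r'(\lambda),\quad T=\min\Big\{\frac a\tau,\ \frac{b+d}{b+\sqrt D+\tau}\Big\}.$$

Note that $r'(\lambda)=bd/(b+d)\le b$.

Below, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line, and $\asymp$ means equality up to such constants. Where we assume $\mu\le A\tau$ for a constant $A\ge1$, they may also depend on $A$. We take $m$ larger than such a constant. In particular, $R/2\le r\le R$.

We use four lemmas. Lemma 1 records the consequences of (3). Lemma 2 bounds the value of any single test, and Lemmas 3 and 4 bound the misses and hits of the library on the same scale $e^\Phi T$.

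LEMMA 1. *A balanced triple has the following properties.*

(i) *$\tilde{\mathbb E}e^{I_x}\le e$ for all $x\in E$.*

(ii) *$\mu\ge-a$, $-b\le g\le a$ and $\mu+g\ge-b$. Consequently $r-2b\le D\le r+a$ and $b+\sqrt D\ge cd$.*

(iii) *Either $\mu\le1$ and $\mu+g\le1$, or else $\rho\le1/2$ and $\rho Y$ lies in a fixed interval of length $B$.*

(iv) *If $\rho\le1/2$, then $T\asymp1/\tau$. If $\rho>1/2$, then $H=2-\Phi$ satisfies $H\ge1$, $\tau^2\le CH$ and $D\le r+CH$.*

LEMMA 2. *If $\mu\le A\tau$, then $m\,\mathbb E[\sigma(h(x));Y\le u]\le Ce^{2u}e^\Phi T$ for all $x\in E$ and $u\ge0$.*

LEMMA 3. *For integers $u\ge4$, $\mathbb P(\text{miss},Y>u)\le Ce^\Phi T/u$. If $\rho\le1/2$, then also $\tilde{\mathbb P}(\text{miss},Y>u)\le C/(u\tau)$.*

LEMMA 4. *If $\mu\le A\tau$, then $\mathbb P(\text{hit},Y\le C)\ge ce^\Phi T$.*

*Proof of Theorem 1.* Let $A\ge8$ be an even integer. Suppose first that $\mu>A\tau$. Lemma 1(iii) gives $\rho\le1/2$ and $\mathbb P\le e^B\tilde{\mathbb P}$. By Chebyshev's inequality and Lemma 3 with $u=A/2$,

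$$\mathbb P(\text{miss})\le e^B(4/A^2+C/A).$$

Fix $A=A(B,\delta)$ so that this is at most $\delta$. Both claims then hold in this case.

Now suppose that $\mu\le A\tau$. By Lemmas 3 and 4, for a sufficiently large constant $u$,

$$\mathrm{Lib}(q,m)=\mathbb P(Y>u)-\mathbb P(\text{miss},Y>u)+\mathbb P(\text{hit},Y\le u)\ge\mathbb P(Y>u)+ce^\Phi T.$$

By Lemma 2 and the union bound, every batch $S$ satisfies

$$\mathrm P^*(S)\le\mathbb P(Y>u)+C\,\frac{|S|}m\,e^\Phi T.$$

This proves (4). For (5) it remains to show that $e^\Phi T\le C/\tau$. If $\rho>1/2$, Lemma 1 gives $T\le C$ and $\Phi\le2-c\tau^2$. If $\rho\le1/2$, then $T\le2/\tau$, and $\Phi=-\log\tilde{\mathbb E}e^{-\rho Y}\le\rho\mu$ by Jensen's inequality. By Lemma 1(iii), either $\mu\le1$ or $\rho\mu\le A\rho\tau\le A(1+B)$. □

### 4.2. Local estimates

Under a product measure $Q$, an *additive* variable is a constant plus a sum of bounded terms, one for each coordinate. It is *regular* if each term is at most $4B$ in absolute value. Write $\tau_X=(1+\operatorname{Var}X)^{1/2}$. The first proposition collects standard facts in the form we need.

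PROPOSITION 1. *Let $X,\Lambda$ be regular with covariance matrix $\Sigma$, let $U$ be additive, and let $J,J'$ be unit intervals. Let $Q_\xi$ be the probability measure proportional to $e^{\xi\Lambda}Q$.*

(a) *For $|\xi|\le1$, $\operatorname{Var}_{Q_\xi}U\asymp\operatorname{Var}_QU$ and $\log\mathbb Ee^{\xi\Lambda}-\xi\mathbb E\Lambda\asymp\xi^2\operatorname{Var}\Lambda$.*

(b) *$Q(X\in J)\le C/\tau_X$ and $Q(X\in J,\Lambda\in J')\le C\det(\mathrm{Id}+\Sigma)^{-1/2}$.*

(c) *$\mathbb E[|U-\mathbb EU|^p;X\in J]\le C\,\mathbb E|U-\mathbb EU|^p/\tau_X$ for $p=2,4$.*

(d) *There are constants $c_0,C_0$ such that, whenever $|y-\mathbb EX|\le c_0\tau_X^2$,*

$$Q(|X-y|\le C_0)\ge\frac c{\tau_X}\exp\Big(-C\frac{(y-\mathbb EX)^2}{\tau_X^2}\Big).$$

*Proof of Proposition 1.* (a) Each marginal of $Q_\xi$ has density in $[e^{-8B},e^{8B}]$ relative to that of $Q$. Apply $\operatorname{Var}U_j=\min_t\mathbb E(U_j-t)^2$ to each term of $U$. The second claim follows because the second derivative of $\log\mathbb Ee^{\xi\Lambda}$ is $\operatorname{Var}_{Q_\xi}\Lambda$.

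(b) Esseen's inequality (Tao and Vu 2006, Lemma 7.17) states that, for any $\epsilon>0$, a random vector $V$ in $\mathbb R^2$ lies in a given unit square with probability at most $C_\epsilon\int_{|\xi|\le\epsilon}|\mathbb Ee^{i\xi\cdot V}|\,d\xi$. Take $V=(X,\Lambda)$, with terms $V_j$ and independent copies $V_j'$. For $\epsilon$ small in terms of $B$,

$$|\mathbb Ee^{i\xi\cdot V_j}|^2=\mathbb E\cos\big(\xi\cdot(V_j-V_j')\big)\le1-c\operatorname{Var}(\xi\cdot V_j).$$

The integrand is therefore at most $C\exp(-c\,\xi^{\top}(\mathrm{Id}+\Sigma)\xi)$, which gives the second bound. Taking $\Lambda=0$ gives the first.

(c) This is trivial if $\operatorname{Var}X\le48B^2$. Otherwise split the coordinates into two sets, each carrying at least a third of $\operatorname{Var}X$. Write $U-\mathbb EU=U'+U''$ accordingly, with both parts centered. Conditioning on the first set and applying (b) to the second gives $\mathbb E[|U'|^p;X\in J]\le C\mathbb E|U'|^p/\tau_X$. Jensen's inequality gives $\mathbb E|U'|^p\le\mathbb E|U-\mathbb EU|^p$. The same holds for $U''$.

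(d) If $\operatorname{Var}X\le1$, use Chebyshev's inequality. Otherwise take $\Lambda=X$. By (a), for small $c_0$ there is $\xi\in[-1,1]$ with $|\xi|\le C|y-\mathbb EX|/\tau_X^2$ such that $X$ has mean $y$ under $Q_\xi$. Its standard deviation $\varsigma$ under $Q_\xi$ satisfies $\varsigma\asymp\tau_X$.

For large $C_0$ we have $Q_\xi(|X-y|\le C_0)\ge c/\tau_X$. This follows from Chebyshev's inequality if $\varsigma\le C_0/2$. Otherwise it follows from the Berry–Esseen theorem, since the Gaussian mass is at least $C_0/(10\varsigma)$ and the error is at most $16B/\varsigma$. On this event, Jensen's inequality gives

$$dQ/dQ_\xi\ge e^{-\xi(X-\mathbb EX)}\ge e^{-|\xi|(|y-\mathbb EX|+C_0)}.\quad□$$

The next bound holds even if $X$ and $\Lambda$ are perfectly correlated. This is what allows us to treat all sequences $x$ and all posteriors with one constant.

PROPOSITION 2. *Let $X,\Lambda$ be regular with $\mathbb Ee^\Lambda\le e$. For $y\in\mathbb R$ and $t\ge1$,*

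$$\mathbb E\big[e^\Lambda;\ X\in[y,y+1],\ \Lambda\in[t,t+1]\big]\le\frac{C\zeta}{\tau_X\sqrt t},\qquad\text{where }\zeta=1+\frac{|y-\mathbb EX|}{\tau_X}.$$

*In particular, taking $X=y=0$,*

$$\mathbb E[e^\Lambda;\Lambda\in[t,t+1]]\le C/\sqrt t. \tag{6}$$

*Proof of Proposition 2.* Let $\mathcal B$ be the event in question. It suffices to bound $Q_1(\mathcal B)$. Put

$$V=\operatorname{Var}\Lambda,\quad\beta=\frac{\operatorname{Cov}(X,\Lambda)}{\tau_X^2},\quad U=\Lambda-\beta(X-\mathbb EX),\quad\omega^2=1+\beta^2+\operatorname{Var}U.$$

Expanding shows that $\det(\mathrm{Id}+\Sigma)=\tau_X^2\omega^2$. Proposition 1(a), applied to linear combinations of $X$ and $\Lambda$, shows that this determinant changes by at most a constant factor under $Q_1$. Hence $Q_1(\mathcal B)\le C/(\tau_X\omega)$. This is enough if $\omega\zeta\ge\epsilon\sqrt t$, where $\epsilon$ is a small constant chosen below.

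Suppose that $\omega\zeta<\epsilon\sqrt t$. We show that $\mathcal B$ then forces a large deviation of $U$. By Proposition 1(a), $\mathbb EU=\mathbb E\Lambda\le1-cV$, and

$$\mathbb E_{Q_1}U-\mathbb EU=\int_0^1\operatorname{Cov}_{Q_\xi}(U,\Lambda)\,d\xi\le C\omega\sqrt V.$$

Since $|\beta|\le\sqrt V/\tau_X$, we have $U\ge t-\zeta\sqrt V$ on $\mathcal B$. Therefore, on $\mathcal B$,

$$U-\mathbb E_{Q_1}U\ge t-1+cV-C(\omega+\zeta)\sqrt V\ge t-C\omega^2\zeta^2\ge t/2.$$

Here we minimized over $V$, used $\omega,\zeta\ge1$, and took $\epsilon$ small. Proposition 1(c) under $Q_1$ now gives $Q_1(\mathcal B)\le C\omega^2/(t^2\tau_X)\le C/(t\tau_X)$. □

We next bound $\pi_W=\sum_xq(x)\sigma(h(x))$, the success probability of one draw given $W$. Let $\psi(t)=e^{-t}\min\{1,e^{t/\lambda}\}$, so that $\psi(t)\le e^{-|t|/b}$. Since $me^{-r}=(b+d)/b$,

$$m\min\{1,e^{h(x)}\}=\frac{b+d}b\,e^{Y+I_x}\psi(Y+I_x-r). \tag{7}$$

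The value $\sigma(h)$ lies between $\frac12\min\{1,e^h\}$ and $\min\{1,e^h\}$.

For fixed $W$, the function $I:x\mapsto I_x$ is regular under both $q$ and $q^W$. Since $\mathbb E_qe^I=\mathbb E_{q^W}e^{-I}=1$, Proposition 1(a) with $\xi=\pm1$ gives

$$D_W\asymp\operatorname{Var}_{q^W}I\asymp\operatorname{Var}_qI\asymp-\mathbb E_qI,\qquad\log\mathbb E_qe^{-I}\le C_1D_W. \tag{8}$$

PROPOSITION 3. *There is a constant $c_1>0$ with the following property. Fix $W$ and put $\nu=1+\sqrt{D_W}$. Let $v\le Y$ and $z\ge1$ satisfy*

$$-z(b+\nu)\le v+D_W-r\le z\nu,$$

*and suppose that $\lambda\ge1/2$ or $z\le c_1\nu$. Then*

$$m\pi_W\ge c\,e^{v-Cz^2}\,\frac{b+d}{b+\nu}.$$

*Proof of Proposition 3.* Work under $q^W$, and let $X=v+I-r$, which has mean $v+D_W-r$. The right side of (7) is nondecreasing in $Y$, so $m\pi_W\ge\frac{b+d}{2b}e^v\,\mathbb E\psi(X)$. We must show that $\mathbb E\psi(X)\ge ce^{-Cz^2}b/(b+\nu)$.

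By (8), $\tau_X\asymp\nu$. After rescaling $z$ and $c_1$ by constants, we may replace $\nu$ by $\tau_X$, and we then take $c_1=c_0/(C_0+5)$. If $\lambda\ge1/2$, then $\psi(t)\ge e^{-2|t|/b}$ for $t\le0$. Also, $|X-\mathbb EX|\le2\nu$ with probability at least $3/4$. There are three cases.

If $z>c_1\nu$, then $\lambda\ge1/2$. With probability at least $3/4$ we have $-zb-3z\nu\le X\le3z\nu$, and then $\psi(X)\ge e^{-2z-6z\nu}\ge e^{-Cz^2}$.

If $\mathbb EX<-3z\nu$, then $b>2\nu\ge2$, so again $\lambda\ge1/2$. With probability at least $3/4$ we have $-3zb\le X\le0$, and then $\psi(X)\ge e^{-6z}$.

Otherwise $z\le c_1\nu$ and $|\mathbb EX|\le3z\nu$. Let $\ell=\min\{b,\nu\}$. Integrating Proposition 1(d) over $y\in[C_0+1-\ell,C_0+1]$ shows that $X\in[1-\ell,2C_0+1]$ with probability at least $ce^{-Cz^2}\ell/\nu$. On this interval $\psi\ge c$, because $\ell-1\le\lambda/(1-\lambda)$. □

### 4.3. Proofs of the lemmas

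*Proof of Lemma 1.* (i) We have $\partial\Phi/\partial q_j(k)=\rho\,\eta_{jk}$, where $\eta_{jk}=\tilde{\mathbb E}[e^{\lambda W_j(k)}/Z_j]$ and $\sum_kq_j(k)\eta_{jk}=1$. Apply (3) with $q'$ the point mass at $x$. This gives $\sum_j(\eta_{jx_j}-1)\le s_0/\rho\le1$, so $\tilde{\mathbb E}e^{I_x}=\prod_j\eta_{jx_j}\le e$.

(ii) From $\Phi=\log\mathbb Ee^{\rho Y}$ and $\lambda\,\partial_\lambda Y=\lambda r'+Y+D_W-r$ we obtain

$$\partial_s\Phi=(\mu+g)/\lambda,\qquad\partial_\rho\Phi=-g.$$

Apply (3) at $(\lambda,1)$, $(s,s)$, $(s,1)$ and $(\rho,\rho)$, using $s_0\le\rho$. These points give, in order, $\mu\ge-a$, $g\ge-b$, $g\le a$ and $\mu+g\ge-b$. The bounds on $D$ follow from $0\le\lambda r'\le b$. Finally, either $b\ge r/4$ or $D\ge r/2$, so $b+\sqrt D\ge cd$.

(iii) If $s\ge2s_0$, the points $(s/2,\rho/2)$ and $(s/2,\rho)$ give $\mu\le1$ and $\mu+g\le1$. If $s<2s_0$, the range of $\rho Y$ has length at most $2sBL\le B$. In this case $\rho>1/2$ would give $\lambda<1/(2L)$, hence $b<2$ and $D\le2\lambda BL\le B$. That contradicts $D\ge r-4$ for large $m$.

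(iv) If $\rho\le1/2$, then $1\le a\le2$ and $\sqrt D\le2d$, so $1/(2+\tau)\le T\le2/\tau$. If $\rho>1/2$, then (iii) gives $\mu\le1$ and $D\le r+1-\mu$. Proposition 1(a) under $\tilde{\mathbb P}$, with $\Lambda=Y$ and $\xi=-\rho$, gives $\rho\mu-\Phi\ge c(\tau^2-1)$. Hence $H\ge1$ and $H\ge c(\tau^2+|\mu|)$. □

*Proof of Lemma 2.* On $\{Y\le u\}$ we have $e^{Y/a}\le e^{2u}e^{-|Y|/a}$. By (7), it is enough to prove that

$$F:=\frac{b+d}b\,\tilde{\mathbb E}\big[e^{I_x}e^{-|Y|/a}e^{-|Y+I_x-r|/b}\big]\le CT.$$

First let $\rho>1/2$. Put $\Lambda=I_x+\rho Y-\Phi$ and $t=r-\Phi$. By Lemma 1, $\mathbb Ee^\Lambda\le e$, $t\ge2$ and $t\ge c(D+\tau^2)$. Since $\Lambda-t=(Y+I_x-r)-Y/a$ and $b\ge1$,

$$F\le\frac{b+d}b\,\mathbb E\big[e^\Lambda e^{-|\Lambda-t|/b}\big].$$

The last expectation is at most $e$. It is also at most $Cb/\sqrt t$: sum (6) over unit intervals above $t/2$, and bound the rest by $e^{1-t/(2b)}$. Thus $F\le C(b+d)/(b+\sqrt t)$. This finishes the proof when $\rho>1/2$ and $T$ equals its second entry.

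In the remaining cases, $\rho\le1/2$ or $T=a/\tau$, and it suffices to show that $F\le Ca/\tau$. In both cases $a\le b+d$ and $a\le C\tau$, so $|\mu|\le C\tau$. Split according to the strips $Y\in[n,n+1)$, $n\in\mathbb Z$. By Lemma 1(i) and Proposition 1(a,b),

$$\tilde{\mathbb E}\big[e^{I_x};Y\in[n,n+1)\big]\le C/\tau. \tag{9}$$

If $b\ge d$, summing (9) with weights $e^{-|n|/a}$ gives the claim.

Let $b<d$, so that $a\le2d$. For $|n|\le r/4$, apply Proposition 2 under $\tilde{\mathbb P}$ to the unit intervals with $I_x\ge r/2$, and apply (9) to the rest. This gives

$$\tilde{\mathbb E}\big[e^{I_x}e^{-|Y+I_x-r|/b};Y\in[n,n+1)\big]\le\frac{Cb(1+|n|/\tau)}{\tau d}+\frac{Ce^{-r/(4b)}}\tau\le\frac{Cb(1+|n|/\tau)}{\tau d}.$$

Since $a\le C\tau$, these strips contribute at most $Ca/\tau$ to $F$. By (9), the strips with $|n|>r/4$ contribute at most

$$Cd\,a\,e^{-r/(4a)}/\tau\le Cda^2/(r\tau)\le Ca/\tau.\quad□$$

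*Proof of Lemma 3.* Let $\rho>1/2$, and put $\Lambda=\rho Y-\Phi$. The event $Y>u$ is the event $\Lambda>\rho u-\Phi$, and $\rho u-\Phi\ge H$. Summing (6) gives $\mathbb P(Y>u)\le Ce^{\Phi-u/2}/\sqrt H$. By Lemma 1(iv), $\tau\le C\sqrt H$ and $\sqrt D\le Cd\sqrt H$. So $T\ge c/\sqrt H$, which proves the claim.

Now let $\rho\le1/2$, so that $r-2b\le D\le r+2$. We prove that, for integers $n\ge1$,

$$\tilde{\mathbb P}\big(\text{miss},\,Y\in(n,n+1]\big)\le C/(n^2\tau). \tag{10}$$

Both claims follow, since $d\mathbb P\le e^\Phi d\tilde{\mathbb P}$ on $\{Y>0\}$ and $T\asymp1/\tau$.

The variable $D_W$ is a sum of independent terms in $[0,2B]$. Hence

$$\widetilde{\operatorname{Var}}\,D_W\le2BD,\qquad\tilde{\mathbb E}(D_W-D)^4\le C(D+D^2). \tag{11}$$

Let $\gamma>0$ be a small constant. By Proposition 1(c), the event $|D_W-D|>\gamma\sqrt n\,d$ contributes at most $C/(\gamma^4n^2\tau)$ to (10). So fix $W$ with $Y>n$ and $|D_W-D|\le\gamma\sqrt n\,d$. By Proposition 1(b), it suffices to bound the conditional probability of a miss by $C/n^2$. Put $C_2=4+8C_1$ and require $\gamma\le1/(8C_2)$.

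Suppose that $n\ge C_2R$. Then $D_W\le2R+\gamma n$. Since $1-\sigma(h)\le e^{-\lambda h}$, (8) shows that even a single draw fails with probability at most $\exp(r-Y+C_1D_W)\le e^{-n/2}$.

Suppose that $n<C_2R$. Then $\gamma n$ and $\gamma\sqrt n\,d$ are both at most $R/8$. It follows that $3R/8-2b\le D_W\le2R$, so $\nu\le Cd$ and $b+\nu\ge cd$. Take $v=\gamma n$. Then

$$-2b-\gamma\sqrt n\,d\le v+D_W-r\le2+C\gamma\sqrt n\,d.$$

If the middle expression is positive, or if $\lambda<1/2$, then $D_W\ge R/4$ and so $\nu\ge d/2$. Proposition 3 therefore applies with $z=C(1+\gamma\sqrt n)$, provided $\gamma$ is small and $m$ is large. The constants here do not depend on $\gamma$. For small $\gamma$ we obtain

$$m\pi_W\ge c\exp(\gamma n-C\gamma^2n)\ge ce^{\gamma n/2}.$$

With $\gamma$ now fixed, the conditional probability of a miss is at most $e^{-m\pi_W}\le C/n^2$. □

*Proof of Lemma 4.* Put $y=\min\{\mu,1\}$ and $\ell=\min\{a,b+\sqrt D,\tau\}\ge1$. By Lemma 1,

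$$y\ge-a,\qquad-b\le y+g\le3,\qquad|y-\mu|\le A\tau.$$

For a large constant $C_3$, the event $Y\in[y-\ell-C_3,y+C_3]$ has $\tilde{\mathbb P}$-probability at least $c\ell/\tau$. If $c_0\tau\ge A+1$, this follows by integrating Proposition 1(d) over centers in $[y-\ell,y]$. Otherwise $\tau$ is bounded, and it follows from Chebyshev's inequality.

Let $G$ be the part of this event on which $|D_W-D|\le C_4(1+\sqrt D)$. The bounds (11) hold for every $\rho$. By Proposition 1(c), a large enough $C_4$ therefore leaves $\tilde{\mathbb P}(G)\ge c\ell/\tau$.

On $G$ we have $\nu\asymp1+\sqrt D$, and

$$Y+D_W-r=(Y-y)+(y+g)-\lambda r'+(D_W-D)\in[-C(b+\nu),\,C\nu].$$

Proposition 3 applies with $v=Y$ and constant $z$, because $\lambda<1/2$ implies $D\ge r-4$, which makes $\nu$ large. Thus $m\pi_W\ge c\vartheta e^Y$, where $\vartheta=(b+d)/(b+\sqrt D)\le C$. As $Y\le C$ on $G$, the conditional probability of a hit is also at least $c\vartheta e^Y$. Since $Y\ge-2a-C_3$ on $G$,

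$$\mathbb P(\text{hit},G)\ge c\vartheta e^\Phi\,\tilde{\mathbb E}[e^{Y/a};G]\ge ce^\Phi\,\vartheta\ell/\tau.$$

If $\ell$ equals $\tau$ or $b+\sqrt D$, then $\vartheta\ell/\tau$ is at least the second entry of $T$. If $\ell=a$, then $D\le r+b+\sqrt D$. In that case $\sqrt D\le2(b+d)$, so $\vartheta\ge1/3$ and $\vartheta\ell/\tau\ge T/3$. □

### 4.4. Probability of improvement and number of tests

We now show that the library can be computed from posterior samples.

PROPOSITION 4. *For fixed $B$, given samples of the $W_j$, a balanced triple can be found with probability $1-\eta$ in time polynomial in $L$, $K$, $\log m$, $|w_0|$ and $\log(1/\eta)$.*

*Proof of Proposition 4.* The functions $r$ and $\log Z_j$ are convex in $\lambda$. Their perspectives $\rho r$ and $\rho\log Z_j$ are therefore convex in $(s,\rho)$, and so is $\Phi$, by Hölder's inequality. Since $\rho\le1$, $\Phi$ is concave in $q$.

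We have $e^{-B}\le Z_j\le e^B$ and $\rho\ge s_0$. So the gradient of $\Phi$, and its second derivative along any segment of the domain, are bounded by a polynomial $M$. The gradient involves only ratios of bounded expectations, with denominators at least $e^{-B}$. By Hoeffding's inequality, sampling estimates it to any inverse polynomial accuracy.

Run projected gradient descent in $(s,\rho)$ and ascent in $q$ for $N$ steps. Each has average regret $O(M\cdot\mathrm{diameter}/\sqrt N)$ (Zinkevich 2003), plus the gradient error times the diameter. Adding the two bounds shows that, in time polynomial in $M/\epsilon$, the average iterate is $\epsilon/2$-optimal in each block of variables given the other. A small move toward the center of $\Delta$ gives an $\epsilon$-optimal point with $s<\rho<1$.

Finally, move a fraction $\sqrt\epsilon$ of the way toward any competing point and apply Taylor's theorem. This gives (3) with $(1+M)\sqrt\epsilon$ in place of $s_0$. Take $\epsilon=s_0^2/(1+M)^2$. □

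Doubling the batch size removes the need to know $m^*(p)$, as in Algorithm 1. The posterior is never updated.

**Algorithm 1** *(Library search)*

**Require:** $w_0$ and samplers for $W_1,\dots,W_L$

1. **for** $m=2,4,8,\dots$ **do**
2. Compute a balanced triple $(s,\rho,q)$ for $m$.
3. Test $m$ independent draws from $q$ as one batch, and stop if a test is positive.
4. **end for**

COROLLARY 1. *Assume* (1), *and condition on the success of the computations in Proposition 4.*

(a) *Simultaneously for all $0<p\le1-\delta$, Algorithm 1 finds a positive exemplar within $4C(B,\delta)\,m^*(p)$ tests with probability at least $p$.*

(b) *For every $m$, a random batch $S$ of size $m$ with $\mathbb E\,\mathrm P^*(S)\ge c(B)\,\mathrm{OPT}(m)$ can be generated in polynomial time.*

*Proof of Corollary 1.* For (a), apply (4) to the first round with $m\ge Cm^*(p)$. At most $4Cm^*(p)$ tests have been used by its end. For (b), let $C_*=\lceil C(B,1/2)\rceil$ and take $q$ balanced for $C_*m$. The union bound and (4) give

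$$C_*\mathrm{Lib}(q,m)\ge\mathrm{Lib}(q,C_*m)\ge\mathrm{OPT}(m)/2.\quad□$$

## 5. Performance in Specific Models

### 5.1. Naive Bayes with Dirichlet posteriors

Wang et al. use Dirichlet parameters that equal 1 next to the serine and increase with the distance from it. Number the positions in order of that distance. Logarithmic growth is enough for us, and training data only increase the parameters.

COROLLARY 2. *Let the $\theta_{y,j}$ be independent Dirichlet vectors whose parameters at position $j$ are all at least $\max\{1,\chi\log j\}$, where $\chi>0$. For every $\epsilon>0$ there is $C=C(K,\chi,\epsilon)$ such that, for $m\ge C$, a library computed in polynomial time satisfies*

$$\mathrm{Lib}(q,m)\ge\mathrm{OPT}(m/C)-\epsilon.$$

*Proof of Corollary 2.* Write each Dirichlet vector as $K$ independent Gamma variables divided by their sum, which is also Gamma. For a Gamma variable $G$ of shape $\alpha$, Chernoff's bound gives $\mathbb P(|\log(G/\alpha)|>t)\le2e^{-\alpha(t-1)}$. For $t>1$, all $W_j(k)$ therefore lie within $4t$ of $\log(\mathbb E\theta_{1,j}(k)/\mathbb E\theta_{0,j}(k))$, except with probability at most

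$$4(K+1)\sum_{j\ge1}e^{-(t-1)\max\{1,\chi\log j\}}.$$

Choose $t=t(K,\chi,\epsilon)$ to make this at most $\epsilon/3$, and clip the effects to these intervals. Every success probability changes by at most $\epsilon/3$. Apply the reduction of Section 3 and then (4) with $\delta=\epsilon/3$. □

### 5.2. Equal budgets

If the letters at each position have independent, nondegenerate effects, the additive loss vanishes without any extra tests.

COROLLARY 3. *Assume* (1), *and let all the $W_j(k)$ be independent with variance at least $v_0>0$. For fixed $B,K,v_0$, balanced libraries satisfy $\mathrm{OPT}(m)-\mathrm{Lib}(q,m)\to0$ uniformly as $\min\{L,m\}\to\infty$.*

*Proof of Corollary 3.* As a function of $W_j(k)$, the conditional mean $\mathbb E[\log Z_j\mid W_j(k)]$ has slope at least $\lambda q_j(k)e^{-2B}$. The centered conditional means for different $k$ are orthogonal, so $\operatorname{Var}\log Z_j\ge c\lambda^2v_0/K$. By Proposition 1(a), $\tau^2\ge c\lambda^2Lv_0/K$.

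If $\lambda<1/2$, then $r-4\le D\le C\lambda^2L$ by Lemma 1(ii) and (8). Hence, for every $\lambda$, $\tau^2\ge cv_0\min\{L,\log m\}/K$. Apply (5) and let $\delta\to0$. □

### 5.3. Unbounded uncertainty

The constant in (4) must depend on $B$, whichever library is used.

PROPOSITION 5. *There is an absolute constant $c>0$ such that, for every large $k$ and $m=2^k$, some model with $K=2$ has $\mathrm{OPT}(m)\ge1/2$, while $\mathrm{Lib}(q,m')\le1/3$ for every library $q$ and every $m'\le cm\sqrt k$.*

*Proof of Proposition 5.* Let $L=km$, and let each position be good or bad independently with probability $1/2$. The first letter has effect 0. The second has effect $N$ at a good position and $-NL$ at a bad one. Let $w_0=-(k-\frac12)N$.

Identify $x$ with the set of positions that carry the second letter. Say that $x$ *wins* if $|x|\ge k$ and all its positions are good. Then $h(x)\ge N/2$ if $x$ wins, and $h(x)\le-N/2$ otherwise. We take $N$ large, so it suffices to estimate winning probabilities. A batch of $m$ disjoint $k$-sets contains a winner with probability at least $1-1/e$.

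For a library $q$, let $V=\operatorname{Var}_q|x|$ and $\epsilon=4^{-5}/(10e)$. If $V\ge\epsilon k$, Proposition 1(b) with $B=1$ shows that one draw wins with probability at most $C2^{-k}/\sqrt k$, where $C$ is absolute.

If $V<\epsilon k$, let $x^0$ be a mode of $q$, so that $\mathbb E_q|x\triangle x^0|\le2V$. Either $|x^0|\le k/2$, or $x^0$ contains at least $k/5$ bad positions with probability $1-o(1)$. In both situations a winner must have $|x\triangle x^0|\ge k/5$. By Chernoff's bound, one draw does so with probability at most $(10e\epsilon)^{k/5}=4^{-k}$.

For either range of $V$, the union bound shows that $m'$ draws contain a winner with probability at most $1/4$, if $c$ is small and $k$ is large. □

## 6. Conclusion

For independent position effects with bounded uncertainty, we showed that the fewest tests needed to find a positive exemplar can be matched up to a constant factor in polynomial time. The search needs no integer programming and no posterior updating. The same library gives a constant-factor approximation to the probability of improvement over the whole exponentially large space.

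The constants have not been optimized, and the proof does not give numerically useful values for them. The guarantee concerns one sequence length at a time. For a union of $N$ such spaces, choosing one at random and applying Corollary 1(b) gives, by subadditivity, only a fraction $c/N$ of the optimal probability of improvement or expected improvement. We leave open whether this factor $N$, or the dependence of $C$ on $\delta$, can be removed.

## References

Arimoto, S. (1976). Computation of random coding exponent functions. *IEEE Transactions on Information Theory*, 22:665–671.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5:161–166.

Drygala, M., Lattanzi, S., Maggiori, A., Stouras, M., Svensson, O., and Vassilvitskii, S. (2024). Data-driven solution portfolios. arXiv:2412.00717.

Jakobsen, K. K. and Weinstein, E. N. (2026). Information-dense synthesis for molecular discovery. arXiv:2610.08495.

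Kostina, V. and Verdú, S. (2012). Fixed-length lossy compression in the finite blocklength regime. *IEEE Transactions on Information Theory*, 58:3309–3338.

Li, J. and Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. *Proceedings of FOCS*.

Scarlett, J., Martinez, A., and Guillén i Fàbregas, A. (2015). Refinements of the third-order term in the fixed error asymptotics of constant-composition codes. *Proceedings of ISIT*.

Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31:689–702.

Tallorin, L. et al. (2018). Discovering de novo peptide substrates for enzymes using machine learning. *Nature Communications*, 9:5253.

Tan, V. Y. F. (2026). Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573.

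Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

Wang, J., Yang, P., and Frazier, P. I. Bayesian active learning for finding maximally-valued exemplars. Manuscript, Cornell University.

Yang, E.-H. and Zhang, Z. (1999). On the redundancy of lossy source coding with abstract alphabets. *IEEE Transactions on Information Theory*, 45:1092–1110.

Yang, K. K., Chen, Y., Lee, A., and Yue, Y. (2019). Batched stochastic Bayesian optimization via combinatorial constraints design. *Proceedings of AISTATS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*.
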